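# The Complexity of Learning a Fixed Concept in a Drifting Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every concept class, we determine to within a universal constant factor how many mistakes are needed to learn a fixed concept while the distribution of the instances drifts. Let $L_k$ be the Littlestone dimension of the class when points are presented in batches of $k$. With drift rate $\Delta$ and $T\ge 1/\Delta$ rounds, the optimal expected number of mistakes is of order
$$\max_{k\le 1/\Delta}\min\{kL_k,\ T\sqrt{k\Delta}\}.$$
In the agnostic case, the optimal regret is obtained by replacing $kL_k$ with $\sqrt{kL_kT}$, to within a polylogarithmic factor. The VC and Littlestone dimensions together do not determine either quantity.

We also show that the error achievable in the long run is governed by the VCL dimension. Finally, for every class, slow drift is nearly as hard as any smoothed adversary with an unknown base measure.

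**Keywords:** Computational learning theory, distribution drift, mistake bounds, agnostic learning, one-inclusion graph, Littlestone dimension.

## 1. Introduction

A rule can stay the same while the population to which it is applied changes. To model this, suppose that examples $(x_1,y_1),\dots,(x_T,y_T)$ are drawn independently, and that the distributions of consecutive instances are within $\Delta$ in total variation [3]. The learner predicts each $y_t$ from $x_t$ and the earlier examples.

We consider two models. In the *realizable case*, one function from a known class $\mathcal F$ gives all the labels, and $M(\mathcal F,T,\Delta)$ is the minimax expected number of mistakes. In the *agnostic case*, the conditional distributions of the labels are arbitrary. Here $R(\mathcal F,T,\Delta)$ is the minimax regret: the learner's expected number of mistakes minus the smallest such expectation for a fixed member of $\mathcal F$.

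Let $d=\mathrm{VCdim}(\mathcal F)$. When the joint distributions drift at rate $\Delta$, Long [18] obtained error $O(\sqrt{d\Delta})$ in the realizable case and excess error $O((d\Delta)^{1/3})$ in the agnostic case, completing a line of work [3, 4, 16]. His models let the concept change too. When it is fixed, a set of points can surprise the learner only once, and other bounds may be far better. If $L$ is the Littlestone dimension, then $M\le L$ [17] and $R=O(\sqrt{LT})$ [2]. Blanchard's theorem on smoothed adversaries [6] also implies $R=\tilde O(T\sqrt{d\Delta})$ for $T\ge1/\Delta$ (see Section 6). These bounds are tight for some classes, but they leave the complexity of a given class open.¹

In this paper, we find it. Let $L_k$ be the largest number of times that an adversary can present $k$ points, each time leaving all $2^k$ labellings possible. Thus $L_1=L$, and $L_k\ge1$ exactly when $k\le d$. Define
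$$\Phi=\max_{1\le k\le1/\Delta}\min\{kL_k,\ T\sqrt{k\Delta}\},\qquad \Psi=\max_{1\le k\le1/\Delta}\min\{\sqrt{kL_kT},\ T\sqrt{k\Delta}\}.$$
We show that there are constants $c,C>0$ such that, for every class and all $T\ge1/\Delta$,
$$c\,\Phi\le M\le C\,\Phi\qquad\text{and}\qquad c\,\Psi\le R\le C\,\Psi\log^{3/2}(2T/\Psi).$$
We do not know whether the logarithmic factor in the agnostic case is needed. As in [18], computation time is not considered.

For an example, let the members of $\mathcal F$ be arbitrary on $d-1$ points and thresholds on a separate copy of the rationals. Then $L_1=\infty$ and $kL_k\le2d$ for $k\ge2$. So for $d\le1/\Delta$ we get $M=\Theta(d+T\sqrt\Delta)$. A product of $d$ threshold classes has the same VC and Littlestone dimensions, but has $M=\Theta(T\sqrt{d\Delta})$.

The realizable analysis starts from the one-inclusion graph algorithm [15]. Long showed how to orient the whole hypercube so that the outdegree of a vertex grows only with its Hamming distance from a class of small VC-dimension. We extend his construction so that one orientation serves every member of a nested sequence of classes. We apply it to the labellings of a window of recent instances, graded by how much they reduce $L_k$ of the version space. A window can then be hard to predict only if it uses up a proportionate part of $L_k$, and these charges telescope.

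The agnostic analysis is a reduction to the realizable case. Running the realizable algorithm on sparser and sparser subsequences gives coarser and coarser approximations to each concept. We combine these by chaining.

### 1.1. The long run, and environments that react

The definition of tracking in [18] asks for small error in every round after some point, which may depend on the environment. For a fixed concept from a closed class, we show that the best such error is $\Theta(\min\{1,\sqrt{k\Delta}\})$, where $k$ is the VCL dimension of [9]. This can be zero even when the VC-dimension is infinite.

In smoothed online learning [13], the distribution of each instance may depend on the past, but has bounded density with respect to a base measure. When that measure is unknown, the worst case over classes of a given VC-dimension is known up to logarithmic factors [6, 7]. We show that $\Phi$ and $\Psi$ give the answer for each individual class, again up to logarithmic factors.

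## 2. Preliminaries

Let $X$ be a countable set, and let $\mathcal F$ be a set of at least two functions from $X$ to $\{0,1\}$. The letters $c$ and $C$ denote positive universal constants. We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$, which is half the distance used in [18]. The distribution of $x_t$ is $\mu_t$, and an environment is *$\Delta$-gradual* if $\|\mu_t-\mu_{t+1}\|\le\Delta$ for all $t$. Throughout, $0<\Delta\le1$ and $T\ge1/\Delta$.²

A *sample* is a finite set of examples. For $W\subseteq\mathcal F$, let $W_S$ be the set of members of $W$ that agree with the sample $S$.

Every nonempty class *shatters a $(k,0)$-tree*. A class $W$ *shatters a $(k,\ell)$-tree* if there are $k$ points, called a *batch*, such that $W_S$ shatters a $(k,\ell-1)$-tree for each of their $2^k$ labellings $S$. A *branch* is obtained by labelling successive batches. The points along a branch are necessarily distinct.

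Let $L_k(W)$ be the supremum of these $\ell$, with $L_k(\emptyset)=-1$, and put $L_k=L_k(\mathcal F)$. In model theory this quantity is an op-rank [12]. Infinite versions of the trees were used in [8, 9].

The hypercube on $\{0,1\}^m$ joins vertices at Hamming distance $1$.

**Lemma 1 ([15])** *For any nonempty $G\subseteq\{0,1\}^m$, the hypercube can be oriented so that every vertex of $G$ has outdegree at most $\mathrm{VCdim}(G)$.*

The result in [15] orients the edges inside $G$. We direct each edge with just one end in $G$ toward that end.

**Lemma 2 ([19])** *If $G\subseteq\{0,1\}^m$ has VC-dimension at most $j$, and $1\le j\le m$, then $|G|\le\sum_{i\le j}\binom mi\le(em/j)^j$.*

**Lemma 3 ([17])** *Some deterministic algorithm makes at most $L_1$ mistakes on every sequence labelled by a member of $\mathcal F$.*

A *scheme* assigns to each finite $Y\subseteq X$ an orientation of the hypercube of labellings of $Y$. Write $\mathrm{out}(S)$ for the outdegree of a labelling $S$. A scheme predicts the label of $x$ from a sample $S$ as follows. If $x$ occurs in $S$, it copies the label. Otherwise the two extensions of $S$ to $x$ form an edge, and it predicts according to the head of that edge. Our algorithms for the realizable case predict $0$ if their input is inconsistent with $\mathcal F$.

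The next lemma is the exchange argument of [3, 18].

**Lemma 4** *Fix a scheme, a function $f$, and a family $\mathcal G$ of samples. Draw $x_i\sim\mu_i$ independently for $1\le i\le m$, label them by $f$, and let $S$ be the resulting sample. The probability that $S\in\mathcal G$ and that the scheme errs on $x_m$, given the other examples, is at most*
$$\frac1m\mathbf E\big(\mathrm{out}(S)\,\mathbf 1_{S\in\mathcal G}\big)+2\max_i\|\mu_i-\mu_m\|.$$

**Proof:** Let $\chi_i$ indicate that $S\in\mathcal G$ and that the scheme errs on $x_i$ given the other $m-1$ examples. Each such error corresponds to a different edge leaving $S$, so $\sum_i\chi_i\le\mathrm{out}(S)\mathbf 1_{S\in\mathcal G}$. Exchanging $x_i$ and $x_m$ turns $\chi_m$ into $\chi_i$, and moves the joint distribution by at most $2\|\mu_i-\mu_m\|$. Hence $\mathbf E\chi_m\le\mathbf E\chi_i+2\|\mu_i-\mu_m\|$. Average over $i$. □

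## 3. Lower bounds

The hard environments move a portion of the probability mass down a random branch of a tree. In all of them, the joint distributions of the examples also change by at most $\Delta$ per round.

**Lemma 5** *Suppose $\mathcal F$ shatters a $(k,\ell)$-tree, where $2\le\ell\le T/2$. Choose $\gamma\in(0,1]$ and $\theta\in(0,1/2]\cup\{1\}$ with*
$$\gamma\le\frac{T\Delta}{4\ell}\qquad\text{and}\qquad\gamma\theta^2\le\frac{k\ell}{6T}.$$
*Then $R\ge\gamma\theta T/32$. If $\theta=1$, the same bound holds for $M$.*

**Proof:** Choose a branch uniformly at random. Let $Q_i$ draw a uniform point from its $i$th batch, and give that point its branch label with probability $(1+\theta)/2$ and the other label otherwise.

Let $m=\lfloor T/(2\ell)\rfloor\ge T/(4\ell)$. There is a phase of $2m$ rounds for each $i=2,\dots,\ell$. Its $s$th round has distribution
$$(1-\gamma)Q_1+\gamma\big((1-a_s)Q_{i-1}+a_sQ_i\big),\qquad a_s=\min\{1,s/m\}.\tag{1}$$
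After the last phase, the distribution stays fixed. Each step changes it by at most $\gamma/m\le\Delta$. A concept that agrees with the branch is an optimal predictor in every round, so no round contributes negative regret. If $\theta=1$, this concept makes no mistakes.

Consider one of the last $m$ rounds of phase $i$. Condition on the labels of the earlier batches, choose a point $x$ of batch $i$, and condition also on the other labels of that batch. Later batches have not yet been used. The expected number of earlier occurrences of $x$ is at most $2m\gamma/k\le1/(6\theta^2)$.

We claim that the two values of the branch label of $x$ give distributions of the past at distance at most $1/2$. For $\theta=1$, they differ only if $x$ has occurred. For $\theta\le1/2$, each occurrence contributes relative entropy $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$, and Pinsker's inequality gives the claim.

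The learner therefore disagrees with the branch at $x$ with probability at least $1/4$. So the round contributes regret at least $\gamma\theta/4$. There are $(\ell-1)m\ge T/8$ such rounds, and some branch is at least as hard as the average. □

**Lemma 6** *$M\ge c\Phi$ and $R\ge c\Psi$.*

**Proof:** Choose $k\le1/\Delta\le T$ with $L_k\ge1$. First use $Q_1$ in every round. The argument above, with $\theta=1$ and the first $\lceil k/2\rceil$ rounds, gives $M\ge k/8$. With $\theta=\sqrt{k/(6T)}$ and all rounds, it gives $R\ge c\sqrt{kT}$.

For $M$, let $\ell=\min\{L_k,\lfloor\frac12T\sqrt{\Delta/k}\rfloor\}$. If $\ell\le1$, then $\min\{kL_k,T\sqrt{k\Delta}\}\le4k$ and we are done. Otherwise apply Lemma 5 with $\theta=1$ and $\gamma=k\ell/(6T)$. This gives $M\ge k\ell/192$, and $k\ell\ge\min\{kL_k,T\sqrt{k\Delta}/4\}$.

For $R$, let $\ell=\min\{L_k,\lfloor T\Delta/2\rfloor\}$. If $\ell\le1$, then $\min\{\sqrt{kL_kT},T\sqrt{k\Delta}\}\le2\sqrt{kT}$ and we are done. Otherwise apply Lemma 5 with $\gamma=1/2$ and $\theta=\frac12\sqrt{k\ell/T}$. This gives $R\ge\sqrt{k\ell T}/128$, and $\ell\ge\min\{L_k,T\Delta/4\}$. □

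## 4. The realizable case

### 4.1. The number of mistakes

We need one orientation that is good for all members of a nested sequence of classes. A first attempt is to direct each edge using the smallest class that contains both of its ends. But a vertex may then collect outgoing edges from every larger class. Thickening the classes prevents this, since adjacent vertices then enter the sequence at nearly the same time. The proof adapts Lemmas 15 and 16 of [18].

**Lemma 7** *Suppose $G_1\subseteq G_2\subseteq\cdots\subseteq\{0,1\}^m$ and $\mathrm{VCdim}(G_j)\le j$ for all $j$. The hypercube can be oriented so that, for all $j$, every vertex of $G_j$ has outdegree at most $30j$.*

**Proof:** Let $N_j$ be the set of vertices within Hamming distance $j$ of some element of $G_j$. These sets are nested, and every neighbor of a vertex of $N_j$ lies in $N_{j+1}$.

On any $10j$ coordinates, an element of $N_j$ is obtained from an element of $G_j$ by changing at most $j$ bits. By Lemma 2, the number of resulting patterns is at most $(10e)^{2j}<2^{10j}$. Thus $\mathrm{VCdim}(N_j)<10j$.

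Apply Lemma 1 to each nonempty $N_j$. Direct each edge as in the orientation for the first $N_j$ that contains both of its ends, and arbitrarily if there is none.

Let $v\in G_j$, and let $i\le j$ be least with $v\in N_i$. Every edge at $v$ takes its direction from $N_i$ or $N_{i+1}$. So $v$ has outdegree at most $10i+10(i+1)\le30j$. □

**Lemma 8** *For each nonempty $W$ with $L_k(W)<\infty$, there is a scheme such that, whenever $W_S\ne\emptyset$,*
$$\mathrm{out}(S)\le30k\big(1+L_k(W)-L_k(W_S)\big).$$

**Proof:** Fix a finite $Y$ and an integer $r\ge0$. Consider the labellings $S$ of $Y$ with $W_S\ne\emptyset$ and $L_k(W_S)\ge L_k(W)-r$.

Suppose they shatter $k(r+1)$ points. Present those points in $r+1$ batches. Whatever labels are chosen, the remaining class is nonempty and has $L_k$ at least $L_k(W)-r$. This gives $L_k(W)\ge L_k(W)+1$, a contradiction.

Hence the sets
$$G_j=\big\{S:\ W_S\ne\emptyset,\ k\big(1+L_k(W)-L_k(W_S)\big)\le j\big\}$$
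satisfy the hypothesis of Lemma 7. □

The next bound needs only a limit on the total drift. This will be useful when we pass to subsequences.

**Lemma 9** *Choose $k$ with $L_k<\infty$, a horizon $n$, and $V\ge1$. There is a deterministic algorithm with the following property. If $x_1,\dots,x_n$ are independent, are labelled by some $f\in\mathcal F$, and satisfy $\sum_{t<n}\|\mu_t-\mu_{t+1}\|\le V$, then its expected number of mistakes is at most*
$$60kL_k+48\sqrt{kVn}.$$

**Proof:** Let $\mathcal F_t$ consist of the concepts that agree with the first $t$ examples, and let $\lambda_t=L_k(\mathcal F_t)$. Then $L_k=\lambda_0\ge\lambda_1\ge\cdots\ge0$. Put
$$m=\lceil\sqrt{kn/V}\,\rceil,\qquad m_t=\min\{m,\lceil t/2\rceil\}.$$
In round $t$, the algorithm takes the scheme of Lemma 8 for $W=\mathcal F_{t-m_t}$. It predicts from the $m_t-1$ most recent examples.

The class $W$ is independent of the examples in rounds $t-m_t+1,\dots,t$. If $S$ is the sample that they form, then $W_S=\mathcal F_t$. Let $\delta_t$ be the sum of $\|\mu_s-\mu_{s+1}\|$ over $t-m_t<s<t$. By Lemmas 4 and 8, and since a probability is at most $1$,
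$$\mathbf{Pr}(\text{mistake in round }t)\le\min\Big\{1,\frac{30k}{m_t}\Big\}+\frac{30k}{m_t}\mathbf E(\lambda_{t-m_t}-\lambda_t)+2\delta_t.\tag{2}$$
We sum the three terms separately.

The first is at most $30k/m+\sqrt{60k/t}$. Its sum is at most $30\sqrt{kVn}+2\sqrt{60kn}\le46\sqrt{kVn}$.

In the second, the decrease $\lambda_{s-1}-\lambda_s$ is counted in round $t$ only if $t-m_t<s\le t$. This forces $t-s\le m-1$ and $t\le2s-1$. So there are at most $\min\{m,s\}\le2m_s$ such rounds, and each has $m_t\ge m_s$. The sum is therefore at most $60k\sum_s\mathbf E(\lambda_{s-1}-\lambda_s)\le60kL_k$.

In the third, each step of the drift is counted at most $m-1$ times. The sum is at most $2(m-1)V\le2\sqrt{kVn}$. □

**Theorem 1** *For every $\mathcal F$, every $0<\Delta\le1$ and every $T\ge1/\Delta$,*
$$c\,\Phi\le M(\mathcal F,T,\Delta)\le C\,\Phi.$$

**Proof:** The lower bound is Lemma 6. For the upper bound, let $k\le1/\Delta$ be least such that $kL_k<T\sqrt{k\Delta}$.

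If there is no such $k$, then $\Phi\ge T\sqrt{\lfloor1/\Delta\rfloor\Delta}\ge T/\sqrt2$, while $M\le T$. If $k=1$, Lemma 3 gives $M\le L_1\le\Phi$. If $k\ge2$, minimality gives $\Phi\ge T\sqrt{(k-1)\Delta}$. Lemma 9 with $V=T\Delta$ then gives
$$M\le108\,T\sqrt{k\Delta}\le108\sqrt2\,\Phi.\qquad\square$$

### 4.2. The long run

Let $\epsilon^*(\mathcal F,\Delta)$ be the minimax value of $\limsup_{t\to\infty}\mathbf{Pr}(\text{mistake in round }t)$ over infinite $\Delta$-gradual environments labelled by one member of $\mathcal F$.

The *VCL dimension* [9] is the supremum of those $k$ for which there is a single infinite tree with batches of size $k$, all of whose finite branches agree with members of $\mathcal F$. It is $0$ if there is no such tree. Call $\mathcal F$ *closed* if it is closed under pointwise limits.³

**Lemma 10** *If $\mathcal F$ has VCL dimension $k<\infty$, it is a countable union of classes of VC-dimension at most $k$.*

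**Proof:** We use a Cantor–Bendixson argument. Call a class *small* if it is such a union. Remove from $\mathcal F$ every small class of the form $\mathcal F_S$, and call the remainder $K$. There are countably many samples, so the removed part is small. It suffices to show that $K$ is empty.

If $K_S\ne\emptyset$, then $\mathcal F_S$ is not small, and hence neither is $K_S$. In particular, $K_S$ shatters $k+1$ points. Each labelling of them extends $S$ to a sample $S'$ with $K_{S'}\ne\emptyset$. If $K$ were nonempty, repeating this would build an infinite tree with batches of size $k+1$. □

**Theorem 2** *If $\mathcal F$ is closed and has VCL dimension $k\in\{0,1,\dots,\infty\}$, then*
$$\tfrac19\min\{1,\sqrt{k\Delta}\}\le\epsilon^*(\mathcal F,\Delta)\le\min\{1,3\sqrt{k\Delta}\}.$$

**Proof:** For the upper bound, assume $k<\infty$, and let $\mathcal F^{(1)},\mathcal F^{(2)},\dots$ be the classes of Lemma 10. Let $I_t$ be the least $i$ such that some member of $\mathcal F^{(i)}$ agrees with the first $t$ examples. This sequence is nondecreasing and bounded, so it is eventually constant.

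Put $m=\max\{1,\lceil\sqrt{k/\Delta}\rceil\}$. In round $t\ge m$, predict from the last $m-1$ examples, using the scheme that Lemma 1 gives for $\mathcal F^{(I_{t-m})}$. If $I_t=I_{t-m}$, then the sample from rounds $t-m+1,\dots,t$ is consistent with that class, and so has outdegree at most $k$. Conditioning on the first $t-m$ examples and applying Lemma 4,
$$\mathbf{Pr}(\text{mistake in round }t)\le\mathbf{Pr}(I_t\ne I_{t-m})+\frac km+2(m-1)\Delta.$$
The first term tends to zero, and the others total at most $3\sqrt{k\Delta}$.

For the lower bound, it suffices to consider an infinite tree with a finite batch size $k\ge1$. Every branch agrees with a member of $\mathcal F$, by compactness. Choose a random branch, and run the phases (1) forever with
$$\theta=1,\qquad\gamma=\tfrac14\min\{1,\sqrt{k\Delta}\},\qquad m=\lceil\gamma/\Delta\rceil.$$
Before the $m$th round of a phase, a given point of the new batch has occurred with probability at most $(m-1)\gamma/k\le1/16$. So in that round the probability of a mistake, averaged over branches, is at least $15\gamma/32$. By the reverse Fatou lemma, some branch has limit superior at least this large. □

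For example, the sets $A$ of positive integers with $|A|\le\min A$, together with the empty set, form a closed class of infinite VC-dimension. It is countable, so its VCL dimension is $0$, and $\epsilon^*=0$ at every drift rate.

## 5. Agnostic learning

The reduction combines three known devices. An expert is specified by the rounds in which a realizable learner errs [5]. Subsampling gives approximating experts with shorter descriptions [2]. The differences between successive approximations are then learned in parallel [11].

They fit together here because Lemma 9 grows like the square root of the horizon. Keeping one round in $2^j$ divides the number of recorded mistakes by $2^{j/2}$, and multiplies the approximation error by $2^{j/2}$. Every scale therefore costs about the same.

**Lemma 11 ([10])** *Let $w$ be a probability distribution on a finite set of experts, and let $0<\eta\le1/2$. In round $t$, each expert $u$ announces $u_t\in[-1,1]$, an algorithm announces $\hat u_t$, and then $g_t\in[-1,1]$ is revealed. Some algorithm guarantees, for every $u$,*
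$$\sum_tg_t(\hat u_t-u_t)\le\frac1\eta\ln\frac1{w(u)}+\eta\sum_tu_t^2.$$

For $2^j\le T$, divide the rounds into consecutive *$j$-blocks* of length $2^j$, the last possibly shorter. There are $n_j\le2T/2^j$ of them. A *$j$-selection* consists of one round from each $j$-block.

**Lemma 12** *Let $\sqrt T\le G\le T$, and let $(x_1,y_1),\dots,(x_T,y_T)$ be any random sequence. Suppose that for each $j\ge0$ with $2^j\le T$ there is a deterministic algorithm $A_j$ with the following property: for every $j$-selection and every $f\in\mathcal F$, its expected number of mistakes on the selected instances, labelled by $f$, is at most $G2^{-j/2}$. Then an algorithm depending only on $T$, $G$ and the $A_j$ has regret at most $CG\log^{3/2}(2T/G)$.*

**Proof:** Let $J=\lfloor2\log_2(T/G)\rfloor$ and $\Lambda=2+\ln(T/G)$. For each $j\le J$, the learner draws a $j$-selection, choosing uniformly and independently in each block.

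For a set $K$ of $j$-blocks, define an expert $h_{j,K}$ as follows. It simulates $A_j$, and uses the current hypothesis of $A_j$ throughout each block. At the end of the block it gives $A_j$ the selected instance. The label it supplies is the prediction of $A_j$, negated if the block belongs to $K$.

Give this expert a weight $w_j(K)$ proportional to $p_j^{|K|}$, where $p_j=G2^{j/2}/T\le1$. Then
$$\ln\frac1{w_j(K)}\le|K|\ln\frac TG+p_jn_j\le|K|\ln\frac TG+2G2^{-j/2}.$$

Fix $f\in\mathcal F$. Let $K_j$ be the set of blocks in which $A_j$ errs when the selected instances are labelled by $f$, and write $h_j=h_{j,K_j}$. By induction over the blocks, $h_j$ supplies exactly the labels of $f$. Since $\mathbf E|K_j|\le G2^{-j/2}$,
$$\mathbf E\ln\frac1{w_j(K_j)}\le\Lambda G2^{-j/2}.\tag{3}$$

Given the whole sequence and the choices in earlier blocks, the hypothesis that $h_j$ uses in a block is determined, and the selected round is uniform in that block. Writing $h_{j,t}$ for the prediction of $h_j$ in round $t$, we get
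$$\mathbf E\sum_t|h_{j,t}-f(x_t)|\le2^j\,\mathbf E|K_j|\le G2^{j/2}.\tag{4}$$

Let level $J+1$ have a single expert, $h_{J+1}=0$. Put $u_j=h_j-h_{j+1}$ for $0\le j\le J$, so that $h_0=\sum_ju_j$. Then
$$\mathbf E\sum_tu_{j,t}^2\le3G2^{j/2}.\tag{5}$$
For $j<J$ this follows from (4). For $j=J$ it holds because $T\le3G2^{J/2}$.

For each $j\le J$, the learner runs the algorithm of Lemma 11 on all differences between an expert of level $j$ and one of level $j+1$. It uses the product weights and
$$\eta_j=\tfrac12\min\{1,\sqrt\Lambda\,2^{-j/2}\}.$$
Let $s_t=\sum_j\hat u_{j,t}$ be the sum of the outputs. The learner predicts $1$ with probability $s_t$, clipped to $[0,1]$. It then gives every copy $g_t=\mathrm{sign}(s_t-y_t)$.

The conditional probability of a mistake is at most $|s_t-y_t|$. By convexity,
$$|s_t-y_t|\le|h_{0,t}-y_t|+\sum_{j=0}^Jg_t(\hat u_{j,t}-u_{j,t}).$$
Sum over $t$, apply Lemma 11, take expectations, and use (3), (4) and (5). The regret against $f$ is at most
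$$G+\sum_{j=0}^J\Big(\frac{2\Lambda G2^{-j/2}}{\eta_j}+3\eta_jG2^{j/2}\Big)\le G+\sum_{j=0}^J\big(4\Lambda G2^{-j/2}+6\sqrt\Lambda\,G\big).$$
Since $J+1\le3\Lambda$, this is at most $CG\Lambda^{3/2}$. □

**Theorem 3** *For every $\mathcal F$, every $0<\Delta\le1$ and every $T\ge1/\Delta$,*
$$c\,\Psi\le R(\mathcal F,T,\Delta)\le C\,\Psi\log^{3/2}(2T/\Psi).$$

**Proof:** The lower bound is Lemma 6. Note that $\sqrt T\le\Psi\le T$. For the upper bound we may assume that $112\Psi\le T$, since $R\le T$.

Put $V=T\Delta$, and let $k\le1/\Delta$ be least such that $L_k<V$. Such a $k$ exists, since otherwise $\Psi\ge T/\sqrt2$.

If $k=1$, then $\Psi\ge\sqrt{L_1T}$. By Lemma 3, the number of mistakes on a $j$-selection is at most
$$\min\{L_1,n_j\}\le\sqrt{L_1n_j}\le\sqrt2\,\Psi2^{-j/2}.$$

If $k\ge2$, then $\Psi^2\ge(k-1)VT\ge kVT/2$. By the triangle inequality, every selection has total drift at most $V$. Lemma 9 bounds the expected number of mistakes by
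$$\min\big\{n_j,\ 60kV+48\sqrt{kVn_j}\big\}\le56\sqrt{kVn_j}\le112\,\Psi2^{-j/2}.$$

In both cases, Lemma 12 applies with $G=112\Psi$. □

## 6. Environments that react

Say that a random sequence of examples is *$\Gamma$-dominated* if there is a distribution $\nu$, unknown to the learner, such that
$$\mathbf{Pr}(x_t=x\mid x_1,\dots,x_{t-1})\le\Gamma\nu(x)$$
for all $t$ and $x$. Independence is not required. This is the smoothness condition of [6, 7, 13], with parameter $1/\Gamma$.

Every $\Delta$-gradual environment is $(1+T\Delta)$-dominated, because $\sum_x\max_{t\le T}\mu_t(x)\le1+T\Delta$. We now show that general dominated environments are hardly more difficult.

Lemma 4 is no longer available. In its place we count orderings, as in the first-moment bound on the longest increasing subsequence of a random permutation (see [14]).

**Lemma 13** *If $L_k<\infty$, there is a deterministic algorithm whose expected number of mistakes, on any $\Gamma$-dominated sequence of $n$ instances labelled by some $f\in\mathcal F$, is at most*
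$$4\sqrt{k\Gamma n}+3kL_k\log_2(n+1)+2.$$

**Proof:** Call a sample *admissible* for a nonempty class $W$ if each of its subsets $S'$ of size at most $k$ has $L_k(W_{S'})=L_k(W)$. By the definition of $L_k$, the admissible labellings of a finite set cannot shatter $k$ points. So Lemma 1 gives a scheme in which admissible samples have outdegree at most $k$.

The algorithm keeps the sample $S$ of its past mistakes and a class $W$, initially $\mathcal F$. It predicts from $S$ using the scheme for $W$. After adding a mistake to $S$, and for as long as $S$ is not admissible, it replaces $W$ by $W_{S'}$ for an offending subset $S'$. Each replacement lowers $L_k(W)$ and keeps $f$ in $W$. So there are at most $L_k$ replacements.

Call a sequence of instances *bad* if the algorithm, run on it with the labels of $f$, errs in every round. The state changes only after mistakes, so the mistakes in any run form a bad subsequence. Its points are distinct.

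Fix $s\le n$ distinct points, and count their bad orderings. There are at most $(s+1)^{(k+1)L_k}$ choices for the rounds of the replacements and the subsets they use. These choices determine $W$ in every round.

Now choose the ordering from last to first. In a round without a replacement, the sample formed by that round and the earlier ones is known and admissible. Its last point must correspond to an outgoing edge, which leaves at most $k$ choices. Each other round has at most $s$ choices. So there are at most $k^s(n+1)^{3kL_k}$ bad orderings.

At any $s$ specified rounds, the joint distribution of the instances is at most $\Gamma^s\nu^s$. The probability that there is a bad subsequence of length $s$ is thus at most
$$\binom ns\Gamma^s\,\frac{k^s(n+1)^{3kL_k}}{s!}\le\Big(\frac{e^2k\Gamma n}{s^2}\Big)^s(n+1)^{3kL_k}.$$
For $s\ge4\sqrt{k\Gamma n}$, this is at most $2^{-s}(n+1)^{3kL_k}$. Summing the tail probabilities gives the lemma. □

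**Theorem 4** *Let $2\le\Gamma\le T$, and define $\Phi$ and $\Psi$ using $\Delta=\Gamma/T$. For every $\mathcal F$, over $\Gamma$-dominated environments of length $T$:*

- *the minimax expected number of mistakes in the realizable case is between $c\Phi$ and $C\Phi\log T$;*
- *the minimax regret is between $c\Psi$ and $C\Psi\log^{5/2}T$.*

**Proof:** For the lower bounds, apply Lemma 6 with drift rate $(\Gamma-1)/T\ge\Delta/2$. This reduces $\Phi$ and $\Psi$ by a factor of at most $\sqrt2$.

For the upper bounds, repeat the proofs of Theorems 1 and 3 with Lemma 13 in place of Lemma 9 and with $V=\Gamma$. This costs a factor of $O(\log T)$. Subsequences at specified rounds remain $\Gamma$-dominated, and Lemma 12 does not require independence. □

## Notes

1. Abrupt changes have also been studied. Wu, Grama and Szpankowski [20] bound the regret in terms of the VC-dimension and the number of different marginal distributions. Aberlé, Quinn and Saday [1] study learning dimensions for a fixed concept under distribution shifts. In our models the distribution may be different in every round.
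2. Some restriction on short horizons is needed. With no drift, thresholds already require on the order of $\log T$ mistakes, which $\Phi$ does not measure.
3. Taking the closure does not change the restrictions of $\mathcal F$ to finite sets, so it changes neither $M$ nor $R$. Closedness is used only for the lower bound in Theorem 2.

## References

1. C. Aberlé, E. Quinn, and A. Saday. Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.
2. N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *Proceedings of the Symposium on Theory of Computing*, 2021.
3. P. L. Bartlett. Learning with a slowly changing distribution. *Proceedings of the Workshop on Computational Learning Theory*, pages 243–252, 1992.
4. R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 138(2), 1997.
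5. S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *Proceedings of the Conference on Learning Theory*, 2009.
6. M. Blanchard. Agnostic smoothed online learning. *Proceedings of the Symposium on Theory of Computing*, 2025.
7. A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. *Proceedings of the Conference on Learning Theory*, 2024.
8. O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *Proceedings of the Symposium on Theory of Computing*, 2021.
9. O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin. Fine-grained distribution-dependent learning curves. *Proceedings of the Conference on Learning Theory*, 2023.
10. N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.
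11. P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *Proceedings of the Conference on Learning Theory*, 2015.
12. V. Guingona and C. D. Hill. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. *Annals of Pure and Applied Logic*, 166(4):502–525, 2015.
13. N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *Proceedings of the Symposium on Foundations of Computer Science*, 2021.
14. J. M. Hammersley. A few seedlings of research. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1:345–394, 1972.
15. D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.
16. D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14(1), 1994.
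17. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
18. P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37(3):337–354, 1999.
19. N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory (A)*, 13:145–147, 1972.
20. C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. *Proceedings of the Conference on Learning Theory*, 2023.
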